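# The Price of a Tie: Time versus Randomness in Learning Multi-Stage Games with Imperfect Monitoring

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Learning in games; Imperfect monitoring; Bounded randomness; Lower bounds*

**Abstract.** We study how many random bits per round an agent needs in order to learn the safety level of an unknown multi-stage game under imperfect monitoring. The opponent sees all past actions, computation is free, and guarantees are in expectation. In generic games, polynomially many rounds suffice to match an informed agent, up to $\epsilon$ in both payoff and bits per round. This fails once a payoff may occur twice in a row. We construct $A\times 2A$ games in which an informed agent comes within $A^{-3}$ of the safety level with $\log k$ bits per round, where $k$ may grow arbitrarily slowly. To do the same, a learner with $0.99\log A$ bits per round needs $A^{\Omega(k)}$ rounds.

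For arbitrary ties we determine the trade-off. Fix $k\ge2$, the horizon and the number of states. Let the opponent have $B\ge A^2$ actions, let $\epsilon$ be small, and assume $\mu=\epsilon^{-2}\log B=A^{o(1)}$. Allow $\alpha\log\mu$ bits per round, where $0<\alpha<1$ and $\alpha k$ is not an integer. Then coming within $\epsilon$ of the best policy whose probabilities are multiples of $1/k$ takes $A^{\min\{k,\,1+\lceil(1-\alpha)k\rceil\}+o(1)}$ rounds in the worst case.

## 1 Introduction

An agent in a hostile environment protects itself by being unpredictable. If it knows the game, it may need very little randomness: a mixture of a few actions can be optimal even when many are available. This paper asks whether an agent that has to learn the game can be equally economical.

We work in the model of Kuminov and Tennenholtz [13]. An agent with $A$ actions plays an unknown multi-stage game against a fully informed opponent with $B$ actions. It sees the states and its payoffs, but not the opponent's actions. Earlier polynomial algorithms for obtaining the safety level needed either a single state [2] or perfect monitoring [5]. The algorithm of [13] needs neither, but it requires the game to be *generic*, meaning that no payoff occurs twice in a row of a stage game. That paper closes by asking whether this requirement can be relaxed.

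If only payoffs matter, it can. Tian, Wang, Yu and Sra [18] obtained regret $\tilde O(K^{2/3})$ over $K$ episodes, relative to the safety level, in arbitrary Markov games with a hidden opponent. Liu, Luo, Ratliff and Zhang [16] recently improved this to $\tilde O(\sqrt K)$. Genericity might therefore look like an artifact of one proof. However, the approach of [13] builds a model of the game, which leaves the agent free to choose among the good policies. The later algorithms play whatever mixtures their no-regret updates produce. We show that this freedom cannot be extended beyond generic games, and we measure what is lost.

- **Generic games.** After polynomially many rounds, a learner does as well as any informed agent with the same budget of random bits, up to $\epsilon$ in payoff and in bits per round (Theorem 1).
- **Two-way ties.** Let a payoff occur at most twice in a row, and require accuracy $A^{-3}$. There are one-state $A\times2A$ games in which an informed agent needs only $\log\log A+O(1)$ bits per round, while every polynomial-time learner needs $(1-o(1))\log A$. This is essentially the cost of playing uniformly at random. In other such games, a learner with one bit per round more than suffices for the informed agent needs $2^{\Omega(A/\log^3A)}$ rounds (Theorem 2 and Corollary 1).
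- **The trade-off.** Suppose that ties are arbitrary and the benchmark policy uses probabilities that are multiples of $1/k$. Fix $k$, the horizon and the number of states, and let $B\ge A^2$, $\epsilon$ be small and $\mu=\epsilon^{-2}\log B=A^{o(1)}$. Near-linear learning time requires about $\log\mu$ bits per round. Each further factor of $A$ in time saves exactly a $1/k$ fraction of these bits, until at time $A^{k+o(1)}$ the agent can try every candidate mixture (Theorem 3).

Bounded randomness is well understood in *known* repeated games. Neyman and Okada [17] and Gossner and Vieille [9] found the payoff that can be secured with a given entropy per round; see also [11, 19]. For an unknown matrix, the closest work is that of Kalyanaraman and Umans [12], whose on-line algorithm reuses randomness across rounds. Our opponent sees every realized action, so reuse cannot beat the bound of [17]. Our lower bounds concern games in which that bound is small, and the difficulty comes entirely from learning. They need no complexity assumptions.

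Several ingredients are borrowed. Aligning the rows of a matrix by payoff counts is the idea of [13]. Sparsifying a mixed action by sampling is due to Althöfer [1] and to Lipton and Young [14]. Running a local learner at each state against optimistic continuation values follows [18]. Our opponents play non-revealingly in the sense of Aumann and Maschler [3].

## 2 The setting

**Definition 1.** *A multi-stage game (MSG) has a finite set $S$ of states, an initial state, and action sets $X_1$ for the agent and $X_2$ for the opponent. Each state and pair of actions determine a payoff in $[0,1]$ to the agent and a next state. The game is* generic *if, for each state and each action of the agent, different actions of the opponent give different payoffs.*

As in [13], play consists of *iterations* of a known length $T$, each followed by a reset to the initial state. We do not count the reset rounds. We use the following notation:

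- $A=|X_1|\ge2$ and $B=|X_2|\ge 2$. The agent's actions are *rows* and the opponent's are *columns*.
- A *position* $\sigma=(s,t)$ is a state together with a step $t\in\{1,\dots,T\}$. There are $D=|S|T$ positions, and the initial one is $\sigma_0$.
- Step $T$ leads to a terminal position, at which all value functions are $0$.
- The *outcome* $o(\sigma,a,b)=(u(\sigma,a,b),f(\sigma,a,b))$ consists of the payoff and the next position.
- $[\cdot]$ is an indicator, $H$ is Shannon entropy, and $\log$ has base $2$.

The agent knows $S$, $A$, $B$ and $T$. It observes positions, its own actions and its payoffs. The opponent knows the game, the agent's algorithm and the full history of play, but does not see the agent's private randomization. Moves are simultaneous.

### 2.1 Counting random bits

In each round an algorithm makes a private draw from a discrete distribution, which may depend on its observations and earlier draws. It then acts deterministically. The *cost* of the round is the entropy of that distribution. Several draws in one round are combined by the chain rule, so a fair coin costs one bit.

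**Definition 2.** *An algorithm* secures $v$ at rate $h$ after $\hat N$ iterations *if, against every opponent and for every $N\ge\hat N$, the first $N$ iterations have expected total payoff at least $NTv$ and expected total cost at most $NTh$.*

The budget is an average, so the algorithm may spend heavily while it explores. Time always means length of play, and we do not bound computation.

### 2.2 Benchmarks

For a price $\lambda\ge0$ per bit, define by backward induction

$$V_\lambda(\sigma)=\max_{x\in\Delta(X_1)}\Big\{\min_{b}\sum_a x(a)\big(u(\sigma,a,b)+V_\lambda(f(\sigma,a,b))\big)-\lambda H(x)\Big\}.\tag{1}$$

Pure actions are free, so $0\le V_\lambda(s,t)\le T-t+1$. The *safety level* is $v^*=V_0(\sigma_0)/T$. The *safety level at rate $h$* is

$$W(h)=\inf_{\lambda\ge0}\big(V_\lambda(\sigma_0)/T+\lambda h\big).$$

Lemma 1 shows that even an informed agent cannot secure more than $W(h)$ at rate $h$. For a single state, $W$ is the concave entropy–payoff curve of [9, 17].

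A mixed action is *$k$-uniform* if its probabilities are multiples of $1/k$. Define $V^{(k)}$ by (1), with $\lambda=0$ and $x$ restricted to $k$-uniform actions, and let $v_k=V^{(k)}(\sigma_0)/T$. An informed agent secures $v_k$ at rate $\log k$ from the first iteration. Hence $v_k\le W(\log k)\le v^*$.

## 3 The games

Our hard games have a single state, so they can be used with any $T$. Both families follow the same plan:

- There is a hidden set $Z$ of $k$ rows, and the uniform mixture on $Z$ is safe.
- An agent that uses few bits often plays from a small set $F$ of favorite rows, which the opponent can compute.
- The opponent lowers the expected payoffs on $F$ and raises them slightly elsewhere. This is possible unless $F$ already contains a good part of $Z$.
- While it does so, the distribution of the payoff in each row does not depend on $Z$.

### 3.1 Games with two-way ties

Fix $2\le k\le A$ and $0<\kappa<1/4$, and let $d=k-1$. The rows are $0,1,\dots,A-1$. The $2A$ columns are the pairs $(j,c)$ with $1\le j\le A$ and $c\in\{0,1\}$. The hidden parameter is a permutation $\theta$ of $\{1,\dots,A\}$ with $\theta(A)=A$.

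Column $(j,c)$ carries two *labels*, $\ell=\theta(j)$ and $r=j-1+c$. Its payoffs in the game $G_\theta$ are

$$\text{row }a\ge1:\quad \frac12+\frac14\Big([\ell=a]-\frac1A\Big)+\frac{\kappa\ell}{A},\qquad\qquad\text{row }0:\quad\frac12+\frac14\Big(\frac dA-[r<d]\Big)+\frac{\kappa r}{A}.$$

All payoffs lie in $(0,1)$. In each row the payoff is an injective function of one label, and each value of a label belongs to at most two columns. So no payoff occurs more than twice in a row.

Let $Z=\{0,\theta(1),\dots,\theta(d)\}$. Summed over the rows in $Z$, the terms in large parentheses give

$$[j\le d]-[r<d]=[(j,c)=(d,1)]\ge0.$$

Therefore $v_k\ge1/2$.

### 3.2 Win–lose games

Let $\mathcal N\subseteq\{0,1\}^A$ be a set of vectors, to be supplied by Lemma 5. For a set $Z$ of $k$ rows, form the columns of the game $G_Z$ as follows. Take any vector in $\mathcal N$, and overwrite its coordinates in $Z$ by any nonzero vector in $\{0,1\}^Z$.

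There are at most $2^k|\mathcal N|$ columns. Each has a $1$ in $Z$, so $v_k\ge1/k$.

## 4 The algorithms

### 4.1 Generic games

The first procedure learns to maximize payoff minus $\lambda$ times cost. Its parameters $P,n,\xi$ are fixed in Lemma 7.

A *model* is a table of outcomes $o'(\sigma,a,b')$, $b'\in X_2$, in which each row has distinct payoffs and each transition leads to the next step. A model is *plausible* if:

1. every outcome observed so far at $(\sigma,a)$ occurs in its row $(\sigma,a)$; and
2. for every completed phase and all $\sigma,a,a',b'$, the estimates defined below satisfy
$$|\hat y(\sigma,a,o'(\sigma,a,b'))-\hat y(\sigma,a',o'(\sigma,a',b'))|\le2\xi.$$

**Procedure Priced($\lambda$).** Repeat for $P$ phases:

1. Choose a plausible model whose value $V'_\lambda(\sigma_0)$ is within $\epsilon/4$ of the supremum over plausible models. If none is plausible, choose any model. Let $x_\sigma$ attain the maximum in (1) for this model.
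2. Play $n$ iterations. At position $\sigma$, with probability $\xi$ *explore* by playing a uniformly random row. Otherwise play $x_\sigma$.
3. Let $\hat y(\sigma,a,o)$ be $A/(\xi n)$ times the number of exploring rounds of this phase with position $\sigma$, row $a$ and outcome $o$.

Every round costs at most $G=1+\log A$.

To meet a budget $h\le\log A$, we adjust the price by online gradient steps [20]. Let $\Lambda=3/\epsilon$, $I=\lceil(\Lambda G/\epsilon)^2\rceil$ and $\lambda_1=0$.

**Algorithm Budget($h$).** For $i=1,\dots,I$:

1. Run Priced($\lambda_i$) from scratch, and let $c_i$ be its average cost per round.
2. Let $\lambda_{i+1}$ be the point of $[0,\Lambda]$ nearest to $\lambda_i+\frac{\Lambda}{G\sqrt I}(c_i-h)$.

### 4.2 Arbitrary games

The second algorithm guesses $j$ of the $k$ rows of a good $k$-uniform action, where $0\le j\le k$. It learns the rest of the mixture by exponential weights and sparsifies that part by sampling. For a *guess* $J=(a_1,\dots,a_j)\in X_1^j$ and $z\in\Delta(X_1)$, write

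$$x_J(z)=\frac1k\sum_{i\le j}e_{a_i}+\Big(1-\frac jk\Big)z,$$

where $e_a$ is the point mass on $a$.

The following procedure plays a fixed unknown matrix $Q\in[0,1]^{A\times B}$, observing only the entry played. Its parameters are fixed in Lemma 8.

**Procedure Trial($J$).** If $j=k$, play $x_J$, which does not depend on $z$, for $n=K$ rounds. Otherwise play $n=KL$ rounds, as follows. For $i=1,\dots,K$:

1. Let $z_i$ be the exponential-weights distribution for the gains $\hat g_1,\dots,\hat g_{i-1}$.
2. Draw $m$ rows independently from $z_i$, and let $\hat z_i$ be their empirical distribution.
3. For $L$ rounds, explore with probability $\beta$, and otherwise play $x_J(\hat z_i)$.
4. Let $\hat g_i(a)$ be $A/(\beta L)$ times the total payoff in those of the $L$ rounds that explored row $a$, truncated at $1$.

**Algorithm Guess($j$).** Each position $\sigma=(s,t)$ keeps a *target* $\Theta(\sigma)$, initially $T-t+1$, and a list that initially holds all $A^j$ guesses. The terminal position has target $0$. The visits to $\sigma$ are divided into consecutive trials of $n$ visits.

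1. When a trial starts, fix $Q(a,b)=\big(u(\sigma,a,b)+\Theta(f(\sigma,a,b))\big)/T$, using the current targets. The agent can compute the entry played from the outcome it observes.
2. Run Trial($J$) on $Q$, with the first guess $J$ on the list.
3. The trial *fails* if its average $Q$-payoff is below $\Theta(\sigma)/T-8\xi$. In that case delete $J$.
4. If the list is empty, then at the end of the iteration lower $\Theta(\sigma)$ by $T\xi$ and restore the list.

A trial can fail only if $\Theta(\sigma)>8T\xi$. Targets therefore stay nonnegative, and $Q$ has entries in $[0,1]$.

## 5 The analysis

We prove three theorems.

**Theorem 1.** *For $0\le h\le\log A$ and $0<\epsilon<1$, there is an algorithm that, in every generic MSG, secures $W(h)-\epsilon$ at rate $h+\epsilon$ after $\mathrm{poly}(|S|,A,B,T,1/\epsilon)$ iterations.*

**Theorem 2.** *Let $2\le k\le A$, $m>1$ and $0\le h<\log m$. Put $\eta=1-h/\log m$ and $\epsilon=\eta/(64A^2)$, and let $0<\kappa\le\epsilon$. The games $G_\theta$ satisfy $\frac12\le v_k\le v^*\le\frac12+\kappa$. If an algorithm secures $\frac12-\epsilon$ at rate $h$ after $\hat N$ iterations in all of them, then*

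$$\hat NT\ \ge\ \epsilon\Big(\frac{\eta A}{22m}\Big)^{\lfloor\eta k/2\rfloor}.$$

**Corollary 1.** *Let $A\to\infty$ and $\kappa=A^{-3}$, so that an informed agent secures $v^*-A^{-3}$ at rate $\log k$ in each $G_\theta$. A learner that secures $v^*-A^{-3}$ in all these games needs:*

1. *$A^{\Omega(k)}$ rounds at rate $c\log A$, for any constant $0\le c<1$ and any $k=k(A)\to\infty$ with $k\le A$;*
2. *$2^{\Omega(A/\log^3A)}$ rounds at rate $\log k+1$, for $k=\lfloor A/\log^2A\rfloor$.*

*Proof.* Apply Theorem 2 with $m=A^{(1+c)/2}$ in the first case and $m=4k$ in the second. Then $\eta=(1-c)/(1+c)$ and $\eta=1/\log(4k)$, respectively. In both cases $\epsilon\ge A^{-3}$ for large $A$. □

**Theorem 3.** *Fix $|S|$, $T$, $k\ge2$, and $\alpha>0$ such that $\alpha k$ is not an integer. Let $j=\max\{0,\lceil(1-\alpha)k\rceil\}$. There is $\epsilon_0=\epsilon_0(k,\alpha)>0$ with the following property. Let $A\to\infty$, with $B\ge A^2$, $0<\epsilon\le\epsilon_0$ and $\mu=\epsilon^{-2}\log B=A^{o(1)}$. Let $\hat N$ be the least number of iterations after which some algorithm secures $v_k-\epsilon$ at rate $\alpha\log\mu$ in all MSGs of these dimensions. Then*

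$$\hat N=A^{\min\{j+1,\,k\}+o(1)}.$$

*The lower bound holds already for games with one reachable state, payoffs in $\{0,1\}$, and $v_k=v^*$.*

For example, $k=4$ gives the following exponents, at non-integer $4\alpha$:

| $\alpha$ | below $1/2$ | $1/2$ to $3/4$ | $3/4$ to $1$ | above $1$ |
|---|---|---|---|---|
| exponent of $A$ | 4 | 3 | 2 | 1 |

The proofs use these standard facts:

1. A sum of $n$ martingale differences, each at most $c$ in absolute value, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2nc^2))$ (Azuma [4]).
2. If each conditional variance is also at most $s$, that probability is at most $2\exp(-z^2/(2ns+2cz/3))$ (Freedman [6]).
3. With a suitable step size, exponential weights has total regret at most $2\sqrt{K\ln A}$ on any $K$ gain vectors in $[0,1]^A$ [7].
4. For $0<\rho\le1/2$, some set of $O((A/\rho)\log(A/\rho))$ points of $\{\pm1\}^A$ meets every half-space that contains at least a fraction $\rho$ of the cube (Haussler and Welzl [10]).

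### 5.1 Preliminaries

The first lemma is the entropy argument of [9, 17], in our setting.

**Lemma 1 (Entropy accounting).** *Every algorithm has an equivalent behavioral policy, whose mixed action $x_t$ in round $t$ is a function of the agent's observations alone. In every game and against every opponent, $\mathbb E\sum_{t\le l}H(x_t)$ is at most the expected cost of the first $l$ rounds. No algorithm secures more than $W(h)$ at rate $h$.*

*Proof.* The joint probability of a sequence $\omega$ of draws and a history $Y$ is a product of two factors. The agent's factor depends only on $\omega$ and its observations, and the opponent's factor depends only on $Y$. Summing over $\omega$ shows that the law $x_t$ of the agent's action, given the history, depends only on the observations. It also shows that the two players' actions are conditionally independent.

Let $y_t$ be the opponent's mixed action. By the chain rule,

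$$H(Y)=\mathbb E\sum_t\big(H(x_t)+H(y_t)\big),\qquad H(\omega,Y)=\mathbb E[\text{cost}]+\mathbb E\sum_tH(y_t).$$

The second claim follows from $H(Y)\le H(\omega,Y)$.

For the last claim, let the opponent answer $x_t$ with a minimizing column in (1). By telescoping, the expected value of payoff minus $\lambda\sum_tH(x_t)$ over $N$ iterations is at most $NV_\lambda(\sigma_0)$. At rate $h$, the payoff secured is therefore at most $V_\lambda(\sigma_0)/T+\lambda h$, for every $\lambda\ge0$. □

**Lemma 2 (Repetition).** *Suppose that an algorithm of length $N_0$ iterations has, against every opponent, expected payoff at least $v$ and expected cost at most $h$ per round. Repeating it from scratch secures $v-\epsilon$ at rate $h+\epsilon$ after $(1+h)N_0/\epsilon$ iterations.*

*Proof.* We may assume $0\le v\le1$. The guarantee applies to each repetition, conditionally on the past. So $N$ iterations have expected payoff at least $(N-N_0)Tv$ and expected cost at most $(N+N_0)Th$. □

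### 5.2 The lower bounds

The next lemma makes the plan of Section 3 precise.

**Lemma 3 (Hiding).** *Let $\theta$ be a random index in a finite family of one-state games, and let $m>1$ and $0<\delta\le1$. Suppose that for every set $F$ of at most $m$ rows we have mixed actions $y_{\theta,F}$ of the opponent, and distributions $P_{F,a}$ on $[0,1]$ that do not depend on $\theta$. Suppose also that, for some numbers $v,\gamma,p$ and all $F$ and $a$:*

*(a) the mean of $P_{F,a}$ is at most $v+\delta(\gamma-[a\in F])$;*

*(b) with probability at least $1-p$ over $\theta$, the payoff of row $a$ against $y_{\theta,F}$ in game $\theta$ has law $P_{F,a}$.*

*If an algorithm secures $v-\epsilon$ at rate $h$ after $\hat N$ iterations in every game of the family, then*

$$2p\hat NT\ \ge\ \delta\Big(1-\frac h{\log m}-\gamma\Big)-\epsilon.$$

Informally, the agent's observations can be simulated without knowing the game until it makes a lucky guess. In the simulation it loses whenever it plays a favorite row.

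*Proof.* Let $l=\hat NT$, and let $a_t$ and $u_t$ be the row and payoff in round $t$. With $x_t$ as in Lemma 1, put $F_t=\{a:x_t(a)\ge1/m\}$. This set has at most $m$ elements. In game $\theta$ the opponent plays $y_{\theta,F_t}$.

We have $H(x_t)\ge(1-x_t(F_t))\log m$, so Lemma 1 gives

$$\mathbb E\,\frac1l\sum_{t\le l}[a_t\in F_t]\ \ge\ 1-\frac h{\log m}.$$

Define $\Phi=\frac1l\sum_{t\le l}(u_t+\delta[a_t\in F_t])$, which lies in $[0,2]$. In the real run,

$$\mathbb E\Phi\ge v-\epsilon+\delta(1-h/\log m).$$

Now consider a simulated run of the same behavioral policy, in which $u_t$ is drawn from $P_{F_t,a_t}$. By (a), in this run $\mathbb E\Phi\le v+\delta\gamma$.

Draw $\theta$ independently of the simulation. The real run can be coupled to agree with the simulation until the first $t$ at which the equality of laws in (b) fails for $(\theta,F_t,a_t)$. The simulated pair $(F_t,a_t)$ is independent of $\theta$. Hence such a $t\le l$ exists with probability at most $lp$, and the two expectations of $\Phi$ differ by at most $2lp$. □

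For the games with two-way ties, we must hide the whole payoff distribution of every row. For a vector $w$ indexed by rows, write $w(Z)=\sum_{a\in Z}w_a$.

**Lemma 4 (Non-revealing play).** *Let $\|w\|_1\le1/(2A)$. There are distributions $P_{w,a}$, independent of $\theta$, with means at most $\frac12+\frac{w_a}4+\kappa$, for which the following holds. Whenever $w(Z)\ge0$, the opponent has a mixed action in $G_\theta$ that gives every row $a$ the payoff law $P_{w,a}$.*

The reason is that each row reveals only one of the two labels. The permutation affects how the labels are paired, but the opponent can prescribe the law of each label separately.

*Proof.* Put $L_0=0$, $L_A=1$, and

$$L_j=\frac jA+\sum_{i=1}^{j}w_{\theta(i)}\quad(1\le j<A),\qquad R_j=\frac jA-\frac{[j\ne d]}{2A}-w_0\quad(1\le j\le A).$$

Define $y(j,0)=R_j-L_{j-1}$ and $y(j,1)=L_j-R_j$. These numbers sum to $1$. We have $y(d,1)=w(Z)$, and every other entry is at least $\frac1{2A}-\|w\|_1\ge0$. So $y$ is a mixed action whenever $w(Z)\ge0$. Under $y$,

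$$\Pr[\ell=a]=\frac1A+w_a\quad(1\le a<A),\qquad\Pr[r<j]=R_j\quad(1\le j\le A).$$

These formulas do not involve $\theta$. Since $\|w\|_1\le1/(2A)$, they define laws of $\ell\in\{1,\dots,A\}$ and $r\in\{0,\dots,A\}$ whatever the sign of $w(Z)$.

Let $P_{w,a}$ be the resulting law of the payoff of row $a$. The term in large parentheses in that payoff has mean $w_a$; for row $0$ this is the identity $d/A-R_d=w_0$. The last term of the payoff is at most $\kappa$. □

*Proof of Theorem 2.* Lemma 4 with $w=0$ gives $v^*\le\frac12+\kappa$.

Let $\theta$ be uniform. For a set $F$, take

$$w_a=\frac{\eta/2-[a\in F]}{2A^2},\qquad P_{F,a}=P_{w,a}.$$

The opponent uses the action of Lemma 4 if $w(Z)\ge0$, and any action otherwise. Let $\delta=1/(8A^2)$, so that $\kappa\le\epsilon=\delta\eta/8$. Condition (a) of Lemma 3 holds with $v=1/2$ and $\gamma=5\eta/8$.

Let $q=\lfloor\eta k/2\rfloor$. If $q=0$ the claim is trivial, so assume $q\ge1$, which implies $q\ge\eta k/4$. If $w(Z)<0$, then $|F\cap Z|\ge q+1$, so $F$ contains at least $q$ of $\theta(1),\dots,\theta(d)$. This has probability at most

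$$\binom dq\Big(\frac m{A-1}\Big)^q\le\Big(\frac{4e}\eta\cdot\frac{2m}A\Big)^q\le\Big(\frac{22m}{\eta A}\Big)^q=:p.$$

Lemma 3 gives $2p\hat NT\ge3\delta\eta/8-\epsilon=2\epsilon$. □

For Theorem 3, the opponent must act on larger sets $F$ than the preceding construction permits at a given accuracy. The following is a version of a known property of random $\pm1$ polytopes [8, 15]. We include a short proof.

**Lemma 5 (Few columns suffice).** *For $t\ge1$ there is a set $\mathcal N\subseteq\{0,1\}^A$ of size $O(Ae^t(t+\log A))$ that contains $0$, and whose convex hull contains $(\mathbf1+w)/2$ whenever $\|w\|_\infty\le\frac12$ and $\|w\|_2^2\le t$.*

*Proof.* Fix such a $w$ and a vector $x\ne0$. Let $g\in\{\pm1\}^A$ have independent coordinates with mean $w$, and put $X=x\cdot(g-w)$.

Each $g_a-w_a$ has absolute value at most $3/2$ and variance at least $3/4$. Its fourth moment is therefore at most three times its squared variance. Hence $\mathbb EX^4\le3(\mathbb EX^2)^2$, and Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. Also

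$$\tfrac12\mathbb E|X|=\mathbb EX^+\le(\mathbb EX^2\cdot\Pr[X\ge0])^{1/2}.$$

Thus $\Pr[X\ge0]\ge1/12$.

The density of $g$ with respect to the uniform measure has second moment $\prod_a(1+w_a^2)\le e^t$. By Cauchy–Schwarz, the half-space $\{g:x\cdot g\ge x\cdot w\}$ has uniform measure at least $e^{-t}/144$.

Fact 4 gives a set of the stated size that meets all these half-spaces. No hyperplane strictly separates $w$ from this set, so $w$ lies in its convex hull. Apply the map $g\mapsto(\mathbf1+g)/2$ and add the zero vector. □

**Lemma 6 (Lower bound for the trade-off).** *In the regime of Theorem 3, let $1\le i\le k-1$ be an integer with $\zeta:=1-\alpha-(i-1)/k>0$, and let $\epsilon\le\zeta/(8k)$. Then $\hat N\ge A^{i+1-o(1)}$, already for win–lose games with $v_k=v^*=1/k$.*

The agent must put $i$ rows of $Z$ among its favorites before the opponent has to give anything away. Even then the opponent concedes in just one more row, which the agent also has to find.

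*Proof.* Use the games $G_Z$, with $Z$ uniform and with $\mathcal N$ from Lemma 5 for $t=\frac14\ln B$. Since $A\le\sqrt B$, they have $O(B^{3/4}\log B)\le B$ columns for large $A$. Duplicate columns and add unreachable states to obtain the required dimensions. Put

$$\gamma=\frac{i-1}k,\qquad\delta=\frac{4\epsilon}\zeta\le\frac1{2k},\qquad m=\frac t{(k\delta)^2}=\Theta(\mu).$$

For $|F|\le m$, let $P_{F,a}$ be the Bernoulli law with mean $z_a=\frac1k+\delta(\gamma-[a\in F])$. This gives condition (a) of Lemma 3, with $v=1/k$.

The opponent can choose the coordinates of its column outside $Z$ and inside $Z$ separately.

*Outside $Z$.* Write $z=s(\mathbf1-\tau\mathbf1_F)/2$, with $s=2(\frac1k+\delta\gamma)$ and $\tau=2\delta/s$. We have $s\le1$: for $k=2$ because $\gamma=0$, and for $k\ge3$ because $\delta\le1/6$. Also $\tau\le k\delta\le1/2$ and $\tau^2|F|\le t$. So $z$ lies in the convex hull of $\mathcal N$.

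*Inside $Z$.* Every vector in $[0,1]^Z$ with sum at least $1$ is a mixture of nonzero $0/1$ vectors. To see this, lay arcs of these lengths end to end around a circle of length $1$, and record which arcs cover a random point. Here

$$z(Z)=1+\delta(i-1-|F\cap Z|).$$

If $|F\cap Z|\le i-1$, the opponent realizes the means $z$ exactly. If $|F\cap Z|=i$, it realizes them except in one row of $Z\setminus F$, whose mean it raises by $\delta$. Such a row exists because $i<k$. In other cases it plays arbitrarily. The same argument realizes the constant vector $1/k$, so $v^*=v_k=1/k$.

Row $a$ can deviate from $P_{F,a}$ only if $|(F\cup\{a\})\cap Z|\ge i+1$. Condition (b) therefore holds with $p=2^k((m+1)/A)^{i+1}$.

Since $\mu\to\infty$, the rate $h=\alpha\log\mu$ satisfies $1-h/\log m-\gamma\ge\zeta/2$ for large $A$. Lemma 3 gives $2p\hat NT\ge\epsilon$. Both $m$ and $1/\epsilon$ are $A^{o(1)}$, which proves the claim. □

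### 5.3 The upper bounds

We first treat generic games.

**Lemma 7 (Learning at a fixed price).** *There are $P,n,1/\xi\le\mathrm{poly}(D,A,B,1/\epsilon)$ such that the following holds for every $\lambda\in[0,\Lambda]$, every generic MSG and every opponent. Under Priced($\lambda$), the expected value of payoff minus $\lambda$ times cost is at least $V_\lambda(\sigma_0)-\epsilon$ per iteration.*

As in [13], a wrong alignment of two columns does harm only if the opponent uses them with different frequencies. If it does, the counts separate these columns permanently.

*Proof.* In a given phase, let $ny(\sigma,b)$ be the number of rounds with position $\sigma$ and column $b$. Let $nq(\sigma,a,b)$ be the number of those rounds that have row $a$. Let $\mathcal E$ be the event that, in all phases and for all $\sigma,a,b$,

$$|\hat y(\sigma,a,o(\sigma,a,b))-y(\sigma,b)|\le\xi,\qquad|q(\sigma,a,b)-x_\sigma(a)y(\sigma,b)|\le2\xi.\tag{2}$$

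By genericity, the outcome $o(\sigma,a,b)$ arises in row $a$ only from column $b$. Given the past, the agent's current draw is independent of the current column. Each position occurs at most once per iteration, and exploration changes the probability of a row by at most $\xi$. Azuma's inequality therefore gives

$$\Pr[\text{not }\mathcal E]\le4PDAB\exp(-n\xi^4/(2A^2)).$$

Assume $\mathcal E$ from now on. The true game is then always plausible, so each chosen model satisfies $V'_\lambda(\sigma_0)\ge V_\lambda(\sigma_0)-\epsilon/4$.

Add a dummy column $0$, with $y(\sigma,0)=q(\sigma,a,0)=0$. Let $\Gamma_i(\sigma)$ be the graph on $X_2\cup\{0\}$ that joins $b$ and $c$ if $|y(\sigma,b)-y(\sigma,c)|\le4\xi$ in each of the first $i$ phases. These graphs only lose edges as $i$ grows.

Call a phase *informative* if a new triple $(\sigma,a,o)$ is observed in it, or if one of the graphs gains a connected component. At most $DAB+DB\le2DAB$ phases are informative.

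Consider a phase $i$ that is not informative, with model $o'=(u',f')$. For each $\sigma$, let $\phi_a(b')$ be the true column $b$ with $o(\sigma,a,b)=o'(\sigma,a,b')$, or $0$ if there is none. An outcome with no true column always has estimate $0$. So by plausibility and (2), $\phi_a(b')$ and $\phi_{a'}(b')$ are equal or adjacent in $\Gamma_{i-1}(\sigma)$. They remain connected in $\Gamma_i(\sigma)$. Hence, in phase $i$,

$$|y(\sigma,\phi_a(b'))-y(\sigma,\phi_{a'}(b'))|\le4B\xi.\tag{3}$$

Define

$$g(\sigma,a,b')=u'(\sigma,a,b')+V'_\lambda(f'(\sigma,a,b'))-V'_\lambda(\sigma)-\lambda H(x_\sigma).$$

By (1), $|g|\le T$, and $\sum_ax_\sigma(a)g(\sigma,a,b')\ge0$ for every $b'$. Every outcome seen in the phase occurs exactly once in the corresponding row of the model. Telescoping over each iteration gives

$$\frac1n\sum_{\text{rounds}}\big(u-\lambda H(x_\sigma)\big)-V'_\lambda(\sigma_0)=\sum_{\sigma,b',a}q(\sigma,a,\phi_a(b'))\,g(\sigma,a,b').$$

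Fix a row $a_0$. By (2) and (3), the coefficient of $g(\sigma,a,b')$ is within $6B\xi$ of $x_\sigma(a)\,y(\sigma,\phi_{a_0}(b'))$. With the latter coefficients the sum is nonnegative. So the right-hand side is at least $-6DAB^2T\xi$.

Exploration adds at most $H(\xi,1-\xi)+\xi\log A$ to the cost of a round. Choose an inverse polynomial $\xi$ with

$$6DAB^2T\xi+\Lambda T\big(H(\xi,1-\xi)+\xi\log A\big)\le\epsilon/4.$$

On $\mathcal E$, each phase that is not informative then falls short of $V_\lambda(\sigma_0)$ by at most $\epsilon/2$ per iteration.

No iteration ever falls short by more than $R=T(1+\Lambda G)$. Take $P=\lceil8DABR/\epsilon\rceil$, and take a polynomial $n$ with $\Pr[\text{not }\mathcal E]\le\epsilon/(4R)$. The informative phases and the failure of $\mathcal E$ each contribute at most $\epsilon/4$. □

*Proof of Theorem 1.* Run Budget($h$), and let $u_i$ be the average payoff per round in its $i$-th call. Lemma 7, applied conditionally on the past, and the definition of $W$ give

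$$\mathbb E[u_i-\lambda_i(c_i-h)]\ge W(h)-\epsilon.$$

Let $s=\Lambda/(G\sqrt I)$ and $\lambda\in[0,\Lambda]$. Projection gives $(\lambda_{i+1}-\lambda)^2\le(\lambda_i+s(c_i-h)-\lambda)^2$. Summing over $i$ and using $|c_i-h|\le G$, we obtain

$$\sum_i(\lambda-\lambda_i)(c_i-h)\le\frac{\Lambda^2}{2s}+\frac{sIG^2}2=\Lambda G\sqrt I\le\epsilon I.$$

The overall averages $\bar u$ and $\bar c$ therefore satisfy $\mathbb E\bar u-\lambda(\mathbb E\bar c-h)\ge W(h)-2\epsilon$.

Taking $\lambda=0$ gives $\mathbb E\bar u\ge W(h)-2\epsilon$. Taking $\lambda=\Lambda$ gives $\mathbb E\bar c\le h+3/\Lambda=h+\epsilon$. Apply Lemma 2 and replace $\epsilon$ by $\epsilon/3$. □

We now turn to arbitrary games.

**Lemma 8 (One trial).** *Let $0<\xi,p<1$, $m=\lceil\xi^{-2}\ln(2B)\rceil$ and $h_j=(1-\frac jk)\log m+\log k+3$. The parameters of Trial($J$) can be chosen so that*

$$n\le A^{[j<k]}\,\mathrm{poly}(\log A,\log B,\log(1/p),1/\xi),$$

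*the total cost is at most $nh_j$, and with probability at least $1-p$ the average payoff is at least*

$$\max_{z\in\Delta(X_1)}\min_b\ x_J(z)\cdot Q(\cdot,b)-7\xi.$$

*This holds even if the opponent sees all draws made before the current action is drawn.*

The sample approximates $z_i$ against all columns at once. It need not stay secret, so its cost can be spread over many rounds.

*Proof.* Take

$$\beta=\frac\xi{\log(2A)},\qquad K=\Big\lceil\frac{4\ln(8A/p)}{\xi^2}\Big\rceil,\qquad L=\Big\lceil m\log A+\frac{3A\ln(4AK/p)}{\beta\xi^2}\Big\rceil.$$

For $j=k$ each round costs at most $\log k$, and the payoff bound follows from Azuma's inequality. Let $j<k$.

To draw from $x_J(\hat z_i)$, choose one of $k$ slots, and if it is not a guessed slot, choose one of the $m$ samples. This costs at most $\log k+(1-j/k)\log m$. Exploration adds at most two bits per round, and sampling adds at most $m\log A\le L$ bits per block. This proves the cost bound.

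Let $g_i(a)$ be the average of $Q(a,b_t)$ over the columns $b_t$ played in block $i$. Let $\Delta_i=\max_b|(\hat z_i-z_i)\cdot Q(\cdot,b)|$. This is the maximum of $2B$ centered averages of $m$ independent terms, each with range of length $1$. Hoeffding's lemma gives $\mathbb E[\Delta_i\mid\text{past}]\le\sqrt{\ln(2B)/(2m)}\le\xi$.

The following three statements hold together with probability at least $1-p$:

- $|\hat g_i(a)-g_i(a)|\le\xi$ for all $i,a$. The increments and conditional variances are at most $A/\beta$, so Freedman's inequality bounds the failure probability by $2AK\exp(-\xi^2\beta L/(3A))\le p/2$.
- The average of the $\Delta_i$ is at most $2\xi$. By Azuma's inequality, this fails with probability at most $p/4$.
- The average payoff is at least $\frac1K\sum_ix_J(\hat z_i)\cdot g_i-\beta-\xi$. By Azuma's inequality, this too fails with probability at most $p/4$.

By the second statement, replacing $\hat z_i$ by $z_i$ in the last expression loses at most $2\xi$. By the first statement and Fact 3, replacing $z_i$ by any fixed $z$ loses at most another $3\xi$. Finally, $\beta\le\xi$, and each $g_i$ is a mixture of columns of $Q$. □

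**Lemma 9 (Upper bound for the trade-off).** *For $0\le j\le k$ and $0<\epsilon<1$, there is an algorithm that, in every MSG, secures $v_k-\epsilon$ at rate $(1-\frac jk)\log m+\log k+5$, where $m=O(T^2\epsilon^{-2}\log B)$. It does so after*

$$A^{\min\{j+1,k\}}\,\mathrm{poly}(D,k,\log A,\log B,1/\epsilon)$$

*iterations.*

A correct guess keeps each target above the true value. Every other guess either meets the target or is deleted after one failed trial.

*Proof.* Set

$$\xi=\frac\epsilon{32T},\qquad\nu=\Big\lceil\frac{4D(2A^j+D+1)}{\xi\epsilon}+Dh_j\Big\rceil,\qquad p=\frac\epsilon{4D\nu}.$$

Take $m$ and $n$ from Lemma 8, and run Guess($j$) for $N_0=n\nu$ iterations. At most $D\nu$ trials start. With probability at least $1-\epsilon/4$, all completed trials satisfy the payoff bound of Lemma 8. Assume that they do.

We claim that $\Theta\ge V^{(k)}$ at all times. This holds initially. Suppose that it has held so far, and that $\Theta(\sigma)$ is about to be lowered. Every guess has then failed at the current target. One of them consists of $j$ of the $k$ slots of an optimal $k$-uniform action at $\sigma$. For that trial,

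$$V^{(k)}(\sigma)/T-7\xi\ \le\ \text{average }Q\text{-payoff}\ <\ \Theta(\sigma)/T-8\xi.$$

Thus $\Theta(\sigma)-T\xi>V^{(k)}(\sigma)$, which proves the claim.

Call a trial *bad* if it fails, is unfinished, or has some target change between its first and last visits. Each target is lowered at most $1/\xi$ times. Each position therefore has at most $2A^j/\xi$ failed trials, one unfinished trial, and $D/\xi$ trials with a change. In total there are at most $D(2A^j+D+1)/\xi\le\epsilon\nu/4$ bad trials.

Assign the number $u+\Theta(\sigma')-\Theta(\sigma)$ to a round that leads from $\sigma$ to $\sigma'$ with payoff $u$. Over an iteration these numbers sum to its payoff minus $\Theta(\sigma_0)$, and $\Theta(\sigma_0)\ge Tv_k$. Each number is at least $-T$. Over a trial that is not bad, their average is at least $-8T\xi$. So the average payoff per round is at least

$$v_k-8T\xi-\frac{(\epsilon\nu/4)\,nT}{N_0T}=v_k-\frac\epsilon2.$$

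Allowing for the excluded event, its expectation is at least $v_k-3\epsilon/4$.

Completed trials cost at most $h_j$ per round, and unfinished trials cost at most $Dnh_j\le N_0$ in total. Apply Lemma 2 with accuracy $\epsilon/4$. □

The two sides now meet.

*Proof of Theorem 3.* Since $\alpha k$ is not an integer, $1-j/k<\alpha$. In Lemma 9 we have $m=O(\mu)$ and $\mu\to\infty$, so its rate is at most $\alpha\log\mu$ for large $A$. Its polynomial factor is $A^{o(1)}$. This proves the upper bound.

If $\alpha<1$, let $i=\min\{j,k-1\}\ge1$. Then $(i-1)/k<1-\alpha$, and Lemma 6 gives the lower bound with exponent $i+1=\min\{j+1,k\}$ and $\epsilon_0=\zeta/(8k)$.

If $\alpha>1$, then $j=0$, and we take $\epsilon_0=1/2$. Let one uniformly random row always pay $1$, and let all other rows pay $0$. Then $v_k=v^*=1$. The agent finds that row within $l$ rounds with probability at most $l/A$, so $\hat NT\ge A/2$. □

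## 6 Conclusions

Genericity is unnecessary for learning the safety level, but it cannot be dropped if the learner must also be economical with randomness. In generic games a polynomial number of rounds suffices to match the randomness of an informed agent, up to $\epsilon$. With two-way ties and inverse polynomial accuracy, polynomial-time learning can require almost maximal entropy. With arbitrary ties and a $k$-uniform benchmark, we found the exact exponent of the learning time in the regime of Theorem 3.

Our upper bounds count rounds, and we have not made the search over models in Theorem 1 computationally efficient. We also leave open the behavior at the jumps of the trade-off, and whether two-way ties already force the lower bound of Theorem 3 at constant accuracy.
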